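# Random Sampling Has the Optimal Risk Exponent for Interval Matrices under the Strong Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Order statistics estimate the extreme value of an uncertain quantity at risk $\varepsilon$ and fixed confidence from $O(1/\varepsilon)$ samples. The known tightness of this sample size leaves open whether an algorithm that reads the system matrices could be much faster. We show that it cannot, in the worst case, if the randomized strong exponential time hypothesis holds. For no $\gamma>0$ can the running time be $\varepsilon^{-(1-\gamma)}$ times a polynomial in the order of the system and the magnitude of its integer data. This holds already for interval matrices whose uncertain entries are independent, uniform and diagonal. It covers robust stability, stabilization, and estimation of the worst-case $H_\infty$ norm within any fixed factor. For repeated parameters and data written in binary, a weaker hypothesis on Boolean formulas suffices. Without any hypothesis, the classical sample size is exactly minimal on interval matrices among adaptive algorithms that only evaluate the spectral abscissa and never overestimate its maximum.

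## 1 Introduction

Worst-case questions about real parametric uncertainty are NP-hard even for very simple models. Examples are the stability and nonsingularity of interval matrices [12, 15], the computation of $\mu$ [4], and the existence of a stable matrix in an interval family [3]. The probabilistic approach avoids this difficulty by disregarding a set of parameters of probability $\varepsilon$. Khargonekar and Tikku [11] and Tempo, Bai and Dabbene [16] showed that the largest of

$$N\ \ge\ \frac{\ln\frac1\delta}{\ln\frac1{1-\varepsilon}} \tag{1}$$

random observations is, with confidence $1-\delta$, exceeded with probability at most $\varepsilon$.

Chen and Zhou [5] asked for the minimum computational effort of such an estimate, and they determined when (1) is tight for the sample maximum. Later work shares samples between uncertainty radii [6]. For constraints with special structure, it also improves the dependence on $\varepsilon$ by enlarging the uncertainty or tightening the constraints, at the price of conservatism [7, 13].

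The tightness result of [5] concerns one estimator, which uses nothing but sampled values. An analyst also has the system matrices, and may use importance sampling, local search, branch and bound or convex relaxations. Can some such method reach risk $\varepsilon$ with effort $\varepsilon^{-1/2}$, or even $\varepsilon^{-0.99}$? The NP-hardness results do not decide this, and we know of no earlier lower bound that identifies the exponent.

We prove that the exponent is $1$ for interval matrices, assuming the randomized strong exponential time hypothesis (SETH) of Impagliazzo and Paturi [8]. The reduction behind this statement is unconditional.

The reduction must give one satisfying assignment of $n$ Boolean variables a volume $2^{-n-o(n)}$ in parameter space. A variable occurs in many clauses, whereas an interval parameter occurs in one matrix entry. Determinants that read each variable once are known to have limited expressive power [2]. Independent copies of a variable do not help, because requiring them to agree costs too much volume.

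We therefore let the signals of different clauses mix. We weight them so that the number of violated clauses can still be read from the first $O(\log n)$ digits of one output. Storing constraints in digits goes back to Karp [10], and Williams [17] enumerates the acceptable values of a packed integer in a reduction from orthogonal vectors. Paturi and Pudlák [14] studied the related question of whether an efficient sampler can beat random guessing for Boolean circuits.

Section 2 states the problems. Section 3 gives the encoding, and Section 4 realizes it in state space. Section 5 proves the lower bounds on computational effort. Section 6 treats sample size.

## 2 Problem Formulation and Motivations

Let $q$ be uniformly distributed on $\mathcal Q=[0,1]^\ell$, and let

$$A(q)=A_0-\rho\,\Delta(q).$$

Here $A_0$ is an $m\times m$ integer matrix and $\rho$ is a positive integer. The matrix $\Delta(q)$ is diagonal, and each diagonal entry is either $0$ or a component of $q$. We call $A(\cdot)$ a *diagonal family*. If every component of $q$ occurs exactly once, we call it an *interval family*. It is then an interval matrix with uncertainty only on the diagonal.

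Write

$$\alpha(q)=\max_i\operatorname{Re}\lambda_i(A(q)),\qquad h(q)=\|C(sI-A(q))^{-1}B\|_\infty ,$$

where $B$ is an integer column and $C$ is an integer row. The *magnitude* $R\ge2$ is an upper bound on the absolute values of all integer data.

### 2.1 Analysis, Synthesis and Performance

The input consists of the data above and a risk $\varepsilon\in(0,1)$. An algorithm may be randomized and must be correct with probability at least $2/3$.

- **P0 (stability test).** Distinguish the case $\max_{\mathcal Q}\alpha<0$ from the case $P_{rob}\{\alpha(q)>1\}>\varepsilon$.
- **P1 (analysis).** Find $\hat u\le\max_{\mathcal Q}\alpha+1$ with $P_{rob}\{\alpha(q)>\hat u\}\le\varepsilon$.
- **P2 (synthesis).** Find $\hat u\ge\min_{\mathcal Q}\alpha-1$ with $P_{rob}\{\alpha(q)<\hat u\}\le\varepsilon$.
- **P3 (performance).** Fix $\Gamma>1$. Given that $A(q)$ is Hurwitz throughout $\mathcal Q$, find $\hat u\le\Gamma\max_{\mathcal Q}h$ with $P_{rob}\{h(q)>\hat u\}\le\varepsilon$.

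P1–P3 are versions of the estimation problems in Section 2.1 of [5], with a tolerance that only makes them easier. By (1), the extreme order statistics solve all four problems with $O(1/\varepsilon)$ evaluations. For P0–P2, each evaluation takes time polynomial in $m\log R$. Indeed, eigenvalues are Hölder continuous with exponent $1/m$, so polynomially many bits of $q$ suffice.

### 2.2 Complexity Hypothesis

A $k$-CNF is a conjunction of clauses, each involving at most $k$ distinct variables. *Randomized SETH* states that for every $\gamma>0$ there is a $k$ with the following property: no bounded-error randomized algorithm decides satisfiability of $k$-CNFs on $n$ variables in time $O(2^{(1-\gamma)n})$.

We use the following result of Impagliazzo, Paturi and Zane [9]; see also [8].

**Sparsification Lemma.** *For every $k$ and $\zeta>0$ there is a constant $D$ with the following property. In time $2^{\zeta n}n^{O(1)}$, a $k$-CNF on $n$ variables can be written as a disjunction of at most $2^{\zeta n}$ $k$-CNFs on the same variables. In each of these, every variable occurs in at most $D$ clauses.*

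## 3 Read-Once Encoding

A *network* with $\sigma$ gates computes a polynomial $f(y_1,\dots,y_n)$ by

$$z_l=y_{i(l)}\Big(b_l+\sum_{l'<l}M_{ll'}z_{l'}\Big),\quad l=1,\dots,\sigma,\qquad f=c_0+\sum_l c_lz_l , \tag{2}$$

with real coefficients. It is *read-once* if the labels $i(l)$ are distinct.

Let $\mathcal D=\{y\in\mathbf C^n:\max_i|y_i|\le2\}$. A triple $(f,t,\eta)$, with $f$ given by a network, is *admissible* if the following conditions hold.

- The number $t$ is real with $|t|\le1/8$, and $\eta\le1/2$ is a power of two.
- We have $f(0)=0$, and there are $w_i>0$ such that

$$\sum_iw_i\le\frac1{20},\qquad \Big|\frac{\partial f}{\partial y_i}-w_i\Big|\le\frac{w_i}{10}\quad\text{on }\mathcal D. \tag{3}$$

These conditions imply $|f|\le1/8$ on $\mathcal D$. The triple has *precision* $d$ if $t$, $\eta$ and the network coefficients are multiples of $2^{-d}$ in $[-1,1]$.

Fix an integer $K\ge10$. The triple is *positive* if $|f(x)-t|\le\eta$ for some $x\in\{0,1\}^n$. It is *negative* if $|f(x)-t|\ge K\eta$ for every such $x$. A list of admissible triples *encodes* a Boolean formula if some triple is positive when the formula is satisfiable, and all are negative when it is not.

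**Lemma 1.** *Fix $k$, $D$ and $K$. Consider a $k$-CNF on $n$ variables in which every variable occurs in at most $D$ clauses. In polynomial time it can be encoded by $n^{O(1)}$ triples with read-once networks and precision $O(\log n)$.*

**Proof.** Expand the number of clauses violated by $x\in\{0,1\}^n$ as

$$V(x)=a_\emptyset+\sum_{S\ne\emptyset}a_S\prod_{i\in S}x_i .$$

The coefficients are integers, and $|a_S|\le D$ for $S\ne\emptyset$.

Join two variables if they share a clause. This graph has degree at most $kD$. Call a nonempty set $\{i_1<\dots<i_l\}$ a *chain* if consecutive elements are adjacent, and call it *short* if $l\le k$. Every nonempty $S$ with $a_S\neq0$ lies in a clause, so it is a short chain.

*Step 1: types.* Color the vertices greedily so that distinct vertices at distance at most $2k$ have different colors. The number of colors is bounded in terms of $k$ and $D$. Let $\chi(S)$ be the set of colors on $S$. Two short chains through the same vertex coincide if they have the same color set.

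Define the *type* of $i$ to be its color together with the set

$$\{(\chi(S),a_S):\ S\text{ is a short chain containing }i\}.$$

The number $J$ of types is bounded in terms of $k$ and $D$. The vertices of a short chain have distinct colors, hence distinct types.

We claim that short chains $S,S'$ with the same set of types satisfy $a_S=a_{S'}$. Choose $i\in S$ and $i'\in S'$ of equal type. Then some short chain $S''\ni i'$ has $\chi(S'')=\chi(S)$ and $a_{S''}=a_S$. Since $\chi(S)=\chi(S')$, we have $S''=S'$, which proves the claim.

*Step 2: weights.* Number the types $0,\dots,J-1$, and put

$$E=2^J,\qquad e_i=E+2^{\operatorname{type}(i)},\qquad e(S)=\sum_{i\in S}e_i,\qquad e^*=(k+1)E .$$

A short chain has $e(S)\le e^*-1$. The binary digits of $e(S)\bmod E$ give its set of types. Hence $a_S=a(e(S))$ for a function $a$ on the set $\mathcal E$ of exponents of short chains.

Let $1/\beta$ be the least power of two that is at least $20K(n+1)^k$. Set $w_i=\beta^{e_i}$ and $\eta=\beta^{e^*}$. Consider the read-once network

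$$z_i=y_iw_i\Big(1+\sum_{i'<i,\ i'\text{ adjacent to }i}z_{i'}\Big),\qquad f=\sum_iz_i .$$

By induction, $z_i$ is the sum of $\prod_{i'\in S}w_{i'}y_{i'}$ over chains $S$ with largest element $i$. Thus

$$f(y)=\sum_{\text{chains }S}\ \prod_{i\in S}w_iy_i .$$

We have $f(0)=0$ and $\sum_iw_i\le n\beta\le1/40$. On $\mathcal D$,

$$\Big|\frac1{w_i}\frac{\partial f}{\partial y_i}-1\Big|\le\prod_{i'}(1+2w_{i'})-1\le \exp(1/20)-1<\frac1{10}.$$

Therefore (3) holds.

*Step 3: digits.* For $x\in\{0,1\}^n$, let $N_e(x)$ count the short chains $S$ in the support of $x$ with $e(S)=e$. Then $0\le N_e(x)\le(n+1)^k<1/\beta$, and

$$V(x)=a_\emptyset+\sum_{e\in\mathcal E}a(e)N_e(x).$$

There are at most $n^l$ chains with $l$ elements, so

$$0\le f(x)-\sum_{e\in\mathcal E}N_e(x)\beta^e\le\sum_{l>k}n^l\beta^{(E+1)l}\le\eta\sum_{l>k}(n\beta)^l\le\eta. \tag{4}$$

List the triples $(f,t,\eta)$ with $t=\sum_{e\in\mathcal E}N_e\beta^e$, where the integers $N_e$ satisfy

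$$0\le N_e\le(n+1)^k,\qquad a_\emptyset+\sum_{e\in\mathcal E}a(e)N_e=0 .$$

Since $e^*$ is bounded, the list has polynomial length and precision $O(\log n)$, and it can be produced in polynomial time. Also $0\le t\le2\beta(n+1)^k\le1/8$.

If $V(x)=0$, the choice $N_e=N_e(x)$ gives a positive triple by (4). Suppose instead that $V$ never vanishes. For every $x$ and every listed $t$, the digit strings $(N_e(x))$ and $(N_e)$ then differ. The numbers they represent in base $1/\beta$ differ by at least $\beta^{e^*-1}$. By (4), $|f(x)-t|\ge(1/\beta-1)\eta\ge K\eta$. $\Box$

If variables may be read repeatedly, arbitrary formulas can be encoded directly.

**Lemma 2.** *Fix $K$. A formula over AND and NOT with $n$ variables and $\sigma\ge n$ nodes can be encoded in polynomial time by $n+1$ triples with $O(\sigma)$ gates and precision $O(\sigma)$.*

**Proof.** Replace AND by multiplication and NOT by subtraction from $1$. This gives a polynomial $\Phi$ that agrees with the formula on $\{0,1\}^n$. By induction, $\Phi$ has a network with one gate per leaf, with $c_0\in\{0,1\}$, and with all coefficients in $\{0,\pm1\}$. For a product, multiply the constants $b_l,c_0$ of the second network by the output of the first.

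Induction also gives $|\Phi|\le3^\sigma$ when all $|y_i|\le3$. By Cauchy's estimate, $|\partial\Phi/\partial y_i|\le3^\sigma$ on $\mathcal D$.

Let $w$ be the largest power of two not exceeding $1/(20n)$, and put $w'=4^{-\sigma-2}w$. Let $\eta$ be the largest power of two not exceeding $w'/K$. Define

$$f=w\sum_iy_i+w'(\Phi-\Phi(0)),\qquad t_l=wl+w'(1-\Phi(0)),\quad l=0,\dots,n.$$

These triples are admissible, and

$$f(x)-t_l=w\Big(\sum_ix_i-l\Big)+w'(\Phi(x)-1).$$

If $x$ satisfies the formula, this vanishes for $l=\sum_ix_i$. If $\Phi(x)=0$, its modulus is at least $w'$ for every $l$. $\Box$

Uncertain parameters vary continuously, so we must exclude spurious solutions of $f(y)=t$ between the Boolean points. We do this by letting each $y_i$ pass from $0$ to $1$ through the complex plane. With $j=\sqrt{-1}$, let

$$\mathcal C=\Big\{\frac g{g+j}:\ 0\le g\le\infty\Big\}.$$

This is the lower semicircle with diameter $[0,1]$.

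**Lemma 3.** *For an admissible triple, define on $\mathcal D$*

$$Z(y)=j(f(y)-t),\qquad \phi(y)=\operatorname{Re}\frac{Z(y)}{1+Z(y)} .$$

*Then:*

1. *$|\phi(y)-\phi(y')|\le\max_i|y_i-y_i'|$ on $\mathcal D$;*
2. *$\phi(x)\le|f(x)-t|^2$ for $x\in\{0,1\}^n$;*
3. *$\phi(y)\ge\frac1{16}\min_{x\in\{0,1\}^n}|f(x)-t|^2$ for $y\in\mathcal C^n$.*

**Proof.** On $\mathcal D$ we have $|Z|\le1/4$, so the derivative of $Z/(1+Z)$ with respect to $Z$ has modulus at most $16/9$. Together with (3), this gives the first statement. Next,

$$\phi=\frac{\operatorname{Re}Z+|Z|^2}{|1+Z|^2}. \tag{5}$$

At a Boolean point $Z$ is imaginary, which gives the second statement.

For $y\in\mathcal C^n$, let $x_i\in\{0,1\}$ be an endpoint nearest to $y_i$, and put $U=\sum_iw_i|y_i-x_i|$. On the semicircle,

$$-\operatorname{Im}y_i=|y_i|\,|1-y_i|\ge|y_i-x_i|/\sqrt2 .$$

By (3), $f(y)-f(x)$ differs from $\sum_iw_i(y_i-x_i)$ by at most $U/10$. Hence

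$$\operatorname{Re}Z(y)=-\operatorname{Im}f(y)\ge0.6\,U,\qquad |f(y)-f(x)|\le1.1\,U\le2|Z(y)| .$$

It follows that $|f(x)-t|\le3|Z(y)|$. Now (5) gives $\phi(y)\ge\frac{16}{25}|Z(y)|^2\ge\frac1{16}|f(x)-t|^2$. $\Box$

## 4 State Space Realization

Throughout this section, $\kappa\le1/4$ is a power of two and

$$\Omega=\{s:\operatorname{Re}s\ge0\}\cup\{s:|s-j|\le1/4\}.$$

We first build a *switch*. This is a stable system whose gain at $s=j$ behaves almost like a fair Boolean variable.

Let $r\ge1$, let $\mu=\int_0^1\ln(1+x)\,dx$, and put $\tau=2^{-2r-3}\kappa$. Choose a power of two $\theta\in[1,2^r]$ with $|\ln\theta-r\mu|\le2$. The switch has input $v$, output $\xi_r$, and equations

$$\dot\xi_0=\theta(v-\xi_r),\qquad \tau\dot\xi_l=-(1+q_l)\xi_l+\xi_{l-1},\quad l=1,\dots,r. \tag{6}$$

Each $q_l$ occurs in one diagonal entry of the state matrix and nowhere else.

**Lemma 4.** *For every $q\in[0,1]^r$, the state matrix of (6) is Hurwitz. Its transfer function $Y$ satisfies $|Y|\le2$ on $\Omega$, and $Y(j)$ is within $\kappa$ of $\mathcal C$. There is an absolute constant $C_0$ such that, for uniform $q$ and each $x\in\{0,1\}$,*

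$$P_{rob}\{|Y(j)-x|\le2\kappa\}\ \ge\ p_r:=\frac12-\frac{C_0\ln(1/\kappa)}{\sqrt r}.$$

**Proof.** Put

$$g=\frac\theta{\prod_l(1+q_l)}\in[2^{-r},2^r],\qquad \Pi(s)=\prod_l\Big(1+\frac{\tau s}{1+q_l}\Big).$$

Then $Y=g/(g+s\Pi)$, and the characteristic polynomial is a constant multiple of $g+s\Pi$.

Let $s\in\Omega$. Since $\operatorname{Re}s\ge-|s|/3$, we have $|g+s|\ge0.9\max(g,|s|)$. There are two cases.

- If $|s|\le2^{r+1}$, then $r\tau|s|\le\kappa/4$. Hence $|\Pi(s)-1|\le\kappa/2$, and $|g+s\Pi|\ge g/2$.
- If $|s|>2^{r+1}$, then $\operatorname{Re}s\ge0$. Hence $|\Pi(s)|\ge1$, and $|g+s\Pi|\ge|s|-g\ge g$.

This proves stability and the bound on $Y$. For $y=g/(g+j)\in\mathcal C$,

$$|Y(j)-y|=\frac{|Y(j)|\,|\Pi(j)-1|}{|g+j|}\le\kappa .$$

Finally, $|y|\le g$ and $|1-y|\le1/g$. It therefore suffices to bound from below the probabilities of $g\le\kappa$ and of $g\ge1/\kappa$. These events contain, respectively, the two events

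$$\pm\sum_l\big(\ln(1+q_l)-\mu\big)\ge\ln(1/\kappa)+2 .$$

The summands are independent and have a fixed bounded distribution with mean zero and positive variance. The Berry–Esseen theorem gives the stated bound. $\Box$

Next we use the gain of a system at $s=j$ to set the damping of an oscillator.

**Lemma 5.** *Consider a real single-input single-output system with Hurwitz state matrix, whose transfer function satisfies $|L|\le2$ on $\Omega$. Put $\nu=\kappa/512$ and $\lambda=\operatorname{Re}L(j)$. Form the interconnection*

$$\dot x_1=x_2,\qquad \dot x_2=-x_1+2\nu(v-Lx_2),$$

*and let $T$ be its transfer function from $v$ to $x_2$.*

1. *If $\lambda\le-\kappa$, the interconnection has an eigenvalue with real part at least $\nu\kappa/2$.*
2. *If $\lambda\ge\kappa$, its state matrix is Hurwitz and $\frac1{2\lambda}\le\|T\|_\infty\le\frac2\lambda$.*

**Proof.** The characteristic polynomial is that of the given system multiplied by

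$$\psi(s)=s^2+1+2\nu sL(s)=(s+j)\big(s-j+\nu W(s)\big),\qquad W(s)=\frac{2sL(s)}{s+j}.$$

Thus the eigenvalues in the closed right half plane are exactly the zeros of $\psi$ there.

On $|s-j|\le1/4$, both $W$ and $L$ are analytic and bounded by $4$, and $W(j)=L(j)$. By Schwarz's lemma, each differs from $L(j)$ by at most $32|s-j|$. Consequently,

$$|W(s)-L(j)|<\frac\kappa2,\qquad |L(s)-L(j)|<\frac\kappa2\qquad\text{for }|s-j|\le6\nu. \tag{7}$$

Suppose $\lambda\le-\kappa$. The circle with center $j-\nu L(j)$ and radius $\nu\kappa/2$ lies in $|s-j|\le3\nu$. By (7) and Rouché's theorem, $s-j+\nu W(s)$ has a zero inside this circle. Its real part is at least $\nu\kappa/2$.

Suppose $\lambda\ge\kappa$, and let $s$ be a zero of $\psi$ with $\operatorname{Re}s\ge0$. By conjugation we may assume $\operatorname{Im}s\ge0$. Then $|s+j|\ge|s|$, so $\psi(s)=0$ implies $|s-j|\le4\nu$. But (7) then gives $\operatorname{Re}s=-\nu\operatorname{Re}W(s)<0$, a contradiction. Hence the state matrix is Hurwitz.

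For the norm, we have $T=2\nu s/\psi$. Thus, for $\omega>0$,

$$\frac1{T(j\omega)}=L(j\omega)+j\,\frac{\omega-1/\omega}{2\nu}.$$

If $|\omega-1|\ge6\nu$, the last term has modulus at least $3$, so $|T(j\omega)|\le1\le2/\lambda$. If $|\omega-1|\le6\nu$, the real part of $1/T(j\omega)$ lies in $[\lambda/2,3\lambda/2]$ by (7). This proves the upper bound. The imaginary part has opposite signs at $\omega=1\pm6\nu$, so it vanishes between them. This proves the lower bound. $\Box$

**Theorem 1.** *Let $(f,t,\eta)$ be admissible, with $n$ variables, $\sigma$ gates and precision $d$. Put $\kappa=\eta^2$, and let $r$ satisfy $p_r>0$. In time polynomial in $\sigma,r,d$, one can construct three diagonal families of order $\sigma(r+1)+4$ and magnitude $2^{O(r+d)}$ with the following properties.*

| Family | Negative triple: for all $q$ | Positive triple: with probability at least $p_r^{\,n}$ |
|---|---|---|
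| First | $\alpha(q)<0$ | $\alpha(q)>1$ |
| Second | $\alpha(q)>1$ | $\alpha(q)<0$ |
| Third | $h(q)\le32/(K^2\kappa)$ | $h(q)\ge1/(10\kappa)$ |

*The third family is Hurwitz throughout $\mathcal Q$ for every admissible triple. If the network is read-once, all three are interval families.*

**Proof.** Give each variable $y_i$ its own $r$ parameters, and let $Y_i$ be the corresponding switch. In (2), replace each constant $b_l$ by $b_lv$, where $v$ is an input signal. Replace each multiplication by $y_i$ by a copy of the switch $Y_i$. The resulting state matrix is block triangular, hence Hurwitz. Since $c_0=f(0)=0$, the transfer function is

$$F(s)=f(Y_1(s),\dots,Y_n(s)).$$

By Lemma 4, $|F|\le1/8$ on $\Omega$.

Two more stable states realize

$$G(s)=\frac{2(t-F(s))}{(s+1)^2}.$$

Since $|s+1|\ge1$ on $\Omega$, we have $|G|\le1/2$ there. Close a negative unity feedback loop around $G$. This multiplies the characteristic polynomial by $1+G$, so the state matrix remains Hurwitz. The closed loop $H=G/(1+G)$ satisfies $|H|\le1$ on $\Omega$. Since $G(j)=j(F(j)-t)$,

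$$\operatorname{Re}H(j)=\phi(Y_1(j),\dots,Y_n(j)).$$

Lemmas 3 and 4 now give three facts.

- For every admissible triple and every $q$, $\operatorname{Re}H(j)\ge-\kappa$.
- For a negative triple and every $q$, $\operatorname{Re}H(j)\ge(K^2/16-1)\kappa\ge5\kappa$.
- For a positive triple, choose $x$ with $|f(x)-t|\le\eta$. The $n$ events $|Y_i(j)-x_i|\le2\kappa$ are independent. They hold together with probability at least $p_r^{\,n}$, and then $\operatorname{Re}H(j)\le3\kappa$.

Apply Lemma 5 with

$$L=H-4\kappa,\qquad L=4\kappa-H,\qquad L=H+2\kappa,$$

respectively. In each case $|L|\le2$ on $\Omega$. The first two choices give the first two rows of the table, with $\alpha\ge\nu\kappa/2$ in place of $\alpha>1$.

For the third choice, $\lambda\ge\kappa$ always holds, so the family is Hurwitz. A negative triple gives $\lambda\ge K^2\kappa/16$. A positive triple gives $\lambda\le5\kappa$ on the event above. This yields the third row.

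The input and output matrices of the switches do not depend on $q$. All interconnections therefore add only constant terms to the state matrix. A parameter occurs only on the diagonal, with coefficient $-1/\tau$, once for each gate labeled by its variable.

Finally, multiply the state and input matrices by a power of two $\Lambda=2^{O(r+d)}$ that clears all denominators and satisfies $\Lambda\nu\kappa/2>1$. This multiplies the eigenvalues by $\Lambda$ and preserves the $H_\infty$ norm. $\Box$

## 5 Minimum Computational Effort

We can now prove the main result.

**Theorem 2.** *Let $\gamma\in(0,1)$ and $c>0$. Suppose that one of P0–P3 can be solved on interval families in randomized time*

$$O\big(\varepsilon^{-(1-\gamma)}(mR)^c\big).$$

*Then, for every $k$, satisfiability of $k$-CNFs on $n$ variables can be decided in randomized time $O(2^{(1-\gamma/2)n})$. In particular, no such algorithm exists under randomized SETH.*

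**Proof.** Fix $K\ge10$, with $K^2>320\Gamma$ in the case of P3. Apply the Sparsification Lemma with $\zeta=\gamma/4$, and apply Lemma 1 to each resulting formula. Together, the $2^{\gamma n/4}n^{O(1)}$ read-once triples encode the original formula.

Apply Theorem 1 to each triple with $r=\lceil\sqrt n\rceil$. The resulting interval families have

$$m=O(n^{3/2}),\qquad R=2^{O(\sqrt n)}.$$

Since $\ln(1/\kappa)=O(\log n)$, for all large $n$ we have

$$p_r^{\,n}\ge2^{-n-O(n^{3/4}\log n)}>\varepsilon:=2^{-n-\lceil n^{4/5}\rceil}.$$

With this risk, a correct answer distinguishes negative triples from positive ones:

- For P0, use the first family.
- For P1, use the first family. A negative triple forces $\hat u<1$, and a positive triple forces $\hat u>1$.
- For P2, use the second family. A negative triple forces $\hat u>0$, and a positive triple forces $\hat u<0$.
- For P3, use the third family. A negative triple forces $\hat u\le32\Gamma/(K^2\kappa)<1/(10\kappa)$. A positive triple forces $\hat u\ge1/(10\kappa)$.

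Repeat each test $O(n)$ times and take the majority, stopping any run that exceeds the time bound. With probability at least $2/3$, all positive and all negative triples are classified correctly. Declare the formula satisfiable if some triple is classified as positive. Triples that are neither positive nor negative occur only for satisfiable formulas, so they cause no error.

The total time is $2^{\gamma n/4+(1-\gamma)n+o(n)}=O(2^{(1-\gamma/2)n})$. $\Box$

**Remark 1.** The running time in Theorem 2 may be polynomial in $R$ itself. The lower bound therefore holds even when the data are written in unary. In the families constructed, $mR=\varepsilon^{-o(1)}$, so the cost comes from the risk level rather than from the size or precision of the model.

The theorem also limits importance sampling.

**Corollary 1.** *Assume randomized SETH, and let $\gamma\in(0,1)$. No randomized algorithm with running time $(mR)^{O(1)}$ can, for every interval family, return a rational point $q'\in\mathcal Q$ that satisfies $\alpha(q')\ge0$ with probability at least $P_{rob}\{\alpha(q)\ge0\}^{1-\gamma}$.*

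**Proof.** Run such an algorithm $\lceil2\varepsilon^{-(1-\gamma)}\rceil$ times, and apply the Routh–Hurwitz test at each returned point. In the first case of P0, no unstable point exists. In the second, one is found with probability at least $1-\exp(-2)$. This contradicts Theorem 2. $\Box$

For repeated parameters, the hypothesis can be weakened to one about general formulas, of the kind proposed in [1].

**Theorem 3.** *Let $\gamma\in(0,1)$ and $c>0$. Suppose that one of P0–P3 can be solved on diagonal families in randomized time $O(\varepsilon^{-(1-\gamma)}(m\log R)^c)$. Then satisfiability of formulas over AND and NOT, with $n$ variables and $\sigma\ge n$ nodes, can be decided in randomized time $2^{(1-\gamma)n}\sigma^{O(1)}$.*

**Proof.** Choose $K$ as before and use Lemma 2, so that $\ln(1/\kappa)=O(\sigma)$. In Theorem 1, take $r=O(n^2\sigma^2)$ large enough that $p_r\ge\frac12-\frac1{4n}$. Then $p_r^{\,n}\ge2^{-n-1}$ and $m\log R=\sigma^{O(1)}$. Put $\varepsilon=2^{-n-2}$, and classify the $n+1$ triples as in the proof of Theorem 2. $\Box$

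**Remark 2.** These are worst-case results, in which the number of parameters grows. They do not exclude savings of a factor $\varepsilon^{-o(1)}$, or faster methods for special classes of matrices. They also concern a fixed confidence. The next section treats the dependence on $\delta$ for algorithms that do not read $A_0$.

## 6 Sample Size of Adaptive Algorithms

An *evaluation algorithm* knows $\ell$, $m$ and $\rho$, but not $A_0$. It chooses at most $N$ points of $\mathcal Q$, adaptively and possibly at random, and observes $\alpha$ at each. It then returns $\hat u$. We require that $\hat u\le\max_{\mathcal Q}\alpha+1$ always, as is true of the sample maximum. The standard argument of hiding a random bad set can be carried out within interval families.

**Theorem 4.** *Let $\varepsilon,\delta\in(0,1)$. An evaluation algorithm that achieves $P_{rob}\{\alpha(q)>\hat u\}\le\varepsilon$ with probability at least $1-\delta$ on every interval family, of every order, exists if and only if $N$ satisfies (1).*

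**Proof.** Sufficiency is the result of [11, 16]. For necessity, take $1\le a<b\le2$ and $q\in[0,1]$, and consider

$$\begin{bmatrix}-q&ab-a-b&a+b-1\\0&0&1\\1&-a-b&-1\end{bmatrix}.$$

With $x=1+q$, its characteristic polynomial is

$$s^3+xs^2+xs+(a+b)x-ab .$$

All coefficients are positive. By the Routh criterion, there is a root with positive real part exactly when $x^2<(a+b)x-ab$, that is, when $a<x<b$.

Divide $[1,2]$ into $M>N$ equal cells. Let $\ell$ be the least integer with $1-(1-1/M)^\ell>\varepsilon$. Form a block diagonal matrix from one scalar zero block and $\ell$ of the blocks above, each with its own parameter. For each block, choose $(a,b)$ independently and uniformly among the open cells.

Then $\alpha(q)>0$ if some $1+q_i$ lies in its chosen cell, and $\alpha(q)=0$ otherwise. In particular, $P_{rob}\{\alpha(q)>0\}>\varepsilon$. There are finitely many choices of cells. Multiplying by one sufficiently large integer $\rho$, divisible by $M^2$, therefore makes every choice an interval family with $P_{rob}\{\alpha(q)>1\}>\varepsilon$.

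Fix the internal randomness of the algorithm, and consider the points it chooses when all answers are $0$. These are the answers for the family with $A_0=0$, so the output satisfies $\hat u\le1$. These points avoid all the chosen cells with probability at least $(1-N/M)^\ell$. On that event, the algorithm receives the same answers on the random family, and it fails.

Averaging over the internal randomness and the choice of cells gives $\delta\ge(1-N/M)^\ell$. As $M\to\infty$, we have $\ell/M\to\ln\frac1{1-\varepsilon}$. Hence $\delta\ge(1-\varepsilon)^N$, which is (1). $\Box$

**Remark 3.** An algorithm that reads $A_0$ finds the hidden cells in this proof at once. A lower bound on sample size therefore does not by itself bound computational effort. Theorem 2 supplies that bound under randomized SETH, with the same exponent.

## References

[1] A. Abboud, T. D. Hansen, V. Vassilevska Williams and R. Williams, "Simulating branching programs with edit distance and friends," *Proc. STOC*, 2016.

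[2] N. R. Aravind and P. S. Joglekar, "On the expressive power of read-once determinants," *Proc. FCT*, 2015.

[3] V. Blondel and J. N. Tsitsiklis, "NP-hardness of some linear control design problems," *SIAM J. Control Optim.* 35, 1997.

[4] R. D. Braatz, P. M. Young, J. C. Doyle and M. Morari, "Computational complexity of $\mu$ calculation," *IEEE Trans. Automat. Control* 39, 1994.

[5] X. Chen and K. Zhou, "Order statistics and probabilistic robust control," *Systems Control Lett.* 35, 1998; arXiv:0805.1569.

[6] X. Chen, K. Zhou and J. L. Aravena, "Probabilistic robustness analysis: risks, complexity and algorithms," arXiv:0707.0828.

[7] J. Choi, A. Deo, C. Lagoa and A. Subramanyam, "Reduced sample complexity in scenario-based control system design via constraint scaling," arXiv:2411.07361.

[8] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *J. Comput. System Sci.* 62, 2001.

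[9] R. Impagliazzo, R. Paturi and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. System Sci.* 63, 2001.

[10] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, Plenum, 1972.

[11] P. Khargonekar and A. Tikku, "Randomized algorithms for robust control analysis and synthesis have polynomial complexity," *Proc. IEEE CDC*, 1996.

[12] A. Nemirovskii, "Several NP-hard problems arising in robust stability analysis," *Math. Control Signals Systems* 6, 1993.

[13] A. Nemirovski and A. Shapiro, "Scenario approximations of chance constraints," in *Probabilistic and Randomized Methods for Design under Uncertainty*, Springer, 2006.

[14] R. Paturi and P. Pudlák, "On the complexity of circuit satisfiability," *Proc. STOC*, 2010.

[15] S. Poljak and J. Rohn, "Checking robust nonsingularity is NP-hard," *Math. Control Signals Systems* 6, 1993.

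[16] R. Tempo, E. W. Bai and F. Dabbene, "Probabilistic robustness analysis: explicit bounds for the minimum number of samples," *Systems Control Lett.* 30, 1997.

[17] R. Williams, "On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity," *Proc. SODA*, 2018.
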